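# The Range of Validity of Mangasarian's Characterizations of Bounded Solutions of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a copositive plus matrix $M$, Mangasarian showed that a linear complementarity problem has a nonempty bounded solution set if and only if it stays solvable under all small changes of its data, and if and only if it satisfies the Slater condition. We replace copositivity plus by two sign conditions and prove that they are exact. Assume that $M$ is semimonotone or, more generally, that some problem with matrix $M$ has nonzero degree. The first condition is necessary and sufficient for the perturbation characterization to hold, for every constant vector, for $M$ and for all its sufficiently small nonnegative diagonal shifts. It covers Eaves' class $L$, the class $P_0$, and matrices outside both. Under it we also obtain a uniform bound for solutions of the shifted problems and a test by finitely many linear systems. The second condition is necessary and sufficient for the Slater characterization to hold, for every constant vector, for $M$ itself.

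## 1. Introduction

This paper asks for which matrices the main theorem of Mangasarian [17, Theorem 2] remains true. Given a real $n\times n$ matrix $M$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ has the solution set

$$\bar S(M,q)=\{x\mid x\ge 0,\ Mx+q\ge 0,\ x^T(Mx+q)=0\}.$$

The *Slater condition* is that $Mx+q>0$ for some $x>0$. We call the problem *stably solvable* if LCP$(\tilde M,\tilde q)$ is solvable for all $(\tilde M,\tilde q)$ near $(M,q)$. For copositive plus $M$, each of these properties is equivalent to $\bar S(M,q)$ being nonempty and bounded [17].

The equivalence with stable solvability is due to Robinson [19] for positive semidefinite matrices and to Doverspike [6] for Eaves' class $L$ [7]. Later boundedness and stability results concern copositive and copositive star matrices [4,12], affine variational inequalities [14], and subclasses of García's matrices [11]. In another direction, Facchinei [8] proved that a $P_0$ nonlinear complementarity problem is stable exactly when its solution set is bounded. The $P_0$ case of (i) ⟺ (iii) in our Theorem 2 is a counterpart of that result in which only linear data are perturbed. The papers [6] and [8] are the closest to ours, and neither of the classes $L$ and $P_0$ contains the other. We give one hypothesis that covers both, and we prove that it is necessary in the sense of Theorem 3.

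Our conditions involve the sets

$$\begin{aligned}
H(M)&=\bar S(M,0)\setminus\{0\},\\
R(M)&=\{z\mid z_i(Mz)_i<0\text{ whenever }z_i\ne0\},\\
N(M)&=\{z\mid \min\{z_i,(Mz)_i\}<0\text{ for every }i\}.
\end{aligned}$$

With cl denoting closure, they are

$$H(M)\cap \operatorname{cl}R(M)=\emptyset, \tag{A}$$

$$H(M)\cap \operatorname{cl}N(M)=\emptyset. \tag{B}$$

A matrix is in $P_0$, that is, has nonnegative principal minors, exactly when $R(M)=\{0\}$ [10]. Condition (A) thus imposes the $P_0$ sign property only near nonzero solutions of the homogeneous problem. Condition (B) is stronger than (A).

Existence of solutions needs a further assumption. If $\bar S(M,q)$ is bounded, let $\deg(M,q)$ be the Brouwer degree at $0$ of $x\mapsto\min\{x,Mx+q\}$ on an open ball containing $\bar S(M,q)$. Call $M$ *essential* if $\deg(M,d)$ is defined and nonzero for some $d$. If $\bar S(M,d)=\{0\}$ for some $d>0$, the map is the identity near its only zero, so $M$ is essential. This includes every *semimonotone* matrix, meaning that each nonzero $x\ge0$ has an index with $x_i>0$ and $(Mx)_i\ge0$. Copositive matrices, $P_0$ matrices and members of $L$ are all semimonotone.

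Theorem 2 characterizes nonempty bounded solution sets for essential matrices satisfying (A). Theorem 3 shows that (A) defines the largest class that is preserved by small nonnegative diagonal shifts and on which stable solvability implies boundedness. Theorem 4 shows that, for essential $M$, condition (B) holds exactly when twelve of Mangasarian's sixteen statements are equivalent for all $q$. The other four are not carried over verbatim. His (x)–(xii) are replaced by Theorem 2(v). His (xvi) is replaced by Theorem 2(ii) and is examined for copositive matrices in Remark 1. The corollaries treat particular classes, complexity, the class $Q$, and symmetric matrices.

The use of degree theory follows [8,13,14]. Regularizing and separating bounded from unbounded coordinates are standard devices for $P_0$ problems [9].

As for notation, $e$ is a vector of ones, $E$ is an identity matrix, and norms are Euclidean or induced by the Euclidean norm. Minima, absolute values and inequalities of vectors are componentwise. Index sets used as subscripts select subvectors and submatrices, and members of a partition may be empty. The letter $D$ always denotes a nonnegative diagonal matrix, and $M+D$ is a *shift* of $M$. Data $(\tilde M,\tilde q)$ are *$\varepsilon$-close* if $\max\{\|\tilde M-M\|,\|\tilde q-q\|\}\le\varepsilon$. For the basic properties of degree see [18, Chapter 6].

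## 2. Principal Results

We first record the part of Mangasarian's theorem to which we shall refer. The items are his statements (iii), (ix), (xiv), (xv) and (xvi).

**Theorem 1** [17] For copositive plus $M$ and any $q$, the following are equivalent.

(a) The Slater condition holds.

(b) $\bar S(M,q)$ is nonempty and bounded.

(c) LCP$(M,\tilde q)$ is solvable for all $\tilde q$ near $q$.

(d) LCP$(M,q)$ is stably solvable.

(e) For some $\varepsilon>0$, the sets $\bar S(\tilde M,\tilde q)$ with $\varepsilon$-close data and copositive plus $\tilde M$ are nonempty and uniformly bounded.

Two lemmas prepare the extension. Call a pair of nonnegative numbers *complementary* if their product is zero. Any two complementary pairs $(a,b)$ and $(a',b')$ satisfy

$$(a-a')(b-b')\le0. \tag{1}$$

The sets $R(M)$ and $N(M)$ are invariant under positive scaling, and $R(M)=-R(M)$.

**Lemma 1** Let $M$ be any $n\times n$ matrix.

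(a) Suppose that $M^k\to M$, $\{q^k\}$ is bounded, $x^k\in\bar S(M^k,q^k)$ and $\|x^k\|\to\infty$. Then every accumulation point of $x^k/\|x^k\|$ lies in $H(M)$.

(b) $R(M+D)\subset R(M)\subset\operatorname{cl}N(M)$. In particular, (B) implies (A).

(c) If $y\in\bar S(M,q)$, $t>0$ and $x\in\bar S(M+tE,q-ty)$, then $x-y\in R(M)$.

*Proof* (a) Divide $\min\{x^k,M^kx^k+q^k\}=0$ by $\|x^k\|$ and pass to the limit.

(b) The first inclusion follows from $D_{ii}z_i^2\ge0$. If $z\in R(M)$, then each index has $z_i\le0$ or $(Mz)_i<0$. Hence $z-te\in N(M)$ for small $t>0$.

(c) With $z=x-y$, inequality (1) gives $z_i(Mz)_i\le-tz_i^2$ for each $i$. □

**Lemma 2** Let $M$ satisfy (A) and let $\bar S(M,q)$ be nonempty and bounded. Then there is $\tau>0$ such that $\deg(M+tE,p)$ is defined and equals $\deg(M,q)$ for all $0<t\le\tau$ and all $p\in R^n$.

*Proof* Fix $y\in\bar S(M,q)$. We claim that for some $\tau>0$ the sets $\bar S(M+tE,q-ty)$, $0\le t\le\tau$, are uniformly bounded. Otherwise there are $t_k\to0$ and corresponding solutions $x^k$ with $\|x^k\|\to\infty$. Since $\bar S(M,q)$ is bounded, $t_k>0$ for large $k$. Lemma 1(c) gives $x^k-y\in R(M)$. By Lemma 1(a), an accumulation point of $(x^k-y)/\|x^k\|$ then violates (A). This proves the claim, and homotopy invariance yields

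$$\deg(M,q)=\deg(M+tE,q-ty),\qquad 0\le t\le\tau.$$

The principal minors of $M+tE$ are monic polynomials in $t$. After decreasing $\tau$, none of them vanishes for $0<t\le\tau$, and so $H(M+tE)=\emptyset$. For each such $t$, Lemma 1(a) shows that the sets $\bar S(M+tE,p)$ are uniformly bounded when $p$ ranges over a segment. Hence $\deg(M+tE,p)$ is defined and independent of $p$. □

For a partition $\{I,J,K\}$ of $\{1,\dots,n\}$ and $p\in R^n$, put

$$P(p)=\{x\ge0\mid x_K=0,\ (Mx+p)_I\le0,\ (Mx+p)_J=0,\ (Mx+p)_K\ge0\}.$$

Call the partition *critical* for $(M,q)$ if each of the following three linear systems has a solution:

$$\begin{aligned}
&y\in P(q);\\
&v\in P(0),\quad v_J=0,\quad v_I>0;\\
&u\in P(0),\quad u_J=0,\quad (Mu)_I=0,\quad e^Tu=1.
\end{aligned}\tag{2}$$

Any solution $u$ of the last system lies in $H(M)$.

**Theorem 2** Let $M$ satisfy (A) and let $q\in R^n$. Each of the statements (ii) to (v) below implies the next. If $M$ is also essential, then (i) to (vi) are equivalent.

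(i) $\bar S(M,q)$ is nonempty and bounded.

(ii) There are $\varepsilon,\rho>0$ such that every LCP$(\tilde M,\tilde q)$ with $\varepsilon$-close data has a solution of norm at most $\rho$, and has only such solutions if $R(\tilde M)\subset R(M)$. (This inclusion holds whenever $\tilde M$ is in $P_0$ or is a shift of $M$.)

(iii) LCP$(M,q)$ is stably solvable.

(iv) For some $\varepsilon>0$, every LCP$(M+D,\tilde q)$ with $\varepsilon$-close data is solvable.

(v) No partition is critical for $(M,q)$.

(vi) For some $\varepsilon>0$, the possibly empty sets $\bar S(M+D,\tilde q)$ with $\varepsilon$-close data are uniformly bounded.

*Proof* (ii) ⇒ (iii) ⇒ (iv): Immediate.

(iv) ⇒ (v): Suppose that $y,v,u$ solve (2) for some partition. For $\delta>0$ define

$$D_{ii}=0,\ \ \tilde q_i=q_i-\delta\quad(i\in I),\qquad D_{ii}=\delta,\ \ \tilde q_i=q_i-\delta y_i\quad(i\notin I).$$

By (iv), we can fix a small $\delta$ and a point $x\in\bar S(M+D,\tilde q)$. Fix $\lambda\ge0$ with $y_I+\lambda v_I>x_I$. For $\mu>0$ put

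$$y'=y+\lambda v+\mu u,\qquad z=y'-x.$$

Then $y'\in P(q)$, and $y'_i=y_i$ for $i\notin I$.

For $i\in I$ we have $z_i>0$, $(My'+q)_i\le0$ and $(Mx+q)_i\ge\delta$. Hence $z_i(Mz)_i<0$. For $i\notin I$, both pairs

$$\big(y'_i,\ (My'+q)_i\big),\qquad \big(x_i,\ (Mx+q)_i-\delta z_i\big)$$

are complementary, so (1) gives $z_i(Mz)_i\le-\delta z_i^2$. Thus $z\in R(M)$ for every $\mu>0$. As $\mu\to\infty$, $z/\mu$ tends to $u\in H(M)$, contrary to (A).

(v) ⇒ (vi): If (vi) fails, there are $D^k\to0$, $q^k\to q$ and $x^k\in\bar S(M+D^k,q^k)$ with $\|x^k\|\to\infty$. Pass to a subsequence along which $x^k/e^Tx^k$ converges to some $u$ and, for a fixed partition $\{I,J,K\}$,

$$0<x^k_i\to\infty\ \ (i\in I),\qquad 0<x^k_J\to a,\qquad x^k_K=0.$$

The vector $Mx^k+D^kx^k+q^k$ vanishes on $I\cup J$ and is nonnegative on $K$. Dividing it by $e^Tx^k$ shows that $u$ solves the last system of (2). Moreover,

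$$(Mx^k+q^k)_I\le0,\qquad (Mx^k+q^k)_J\to0,\qquad (Mx^k+q^k)_K\ge0.$$

So $x^k$ violates the constraints of the polyhedron $Y=\{x\in P(q)\mid x_J=a\}$ by amounts tending to zero. The right-hand sides for which a linear system is consistent form a closed set. Hence $Y\ne\emptyset$, and the first system of (2) is solvable.

By Hoffman's theorem [15], the distance to $Y$ is at most a constant times the constraint violation. Thus $Y$ contains a sequence along which all coordinates in $I$ tend to infinity. Now $Y$ is the sum of a polytope and the cone $\{v\in P(0)\mid v_J=0\}$. This cone must therefore contain a vector with $v_I>0$, and the partition is critical.

For the remaining implications let $M$ be essential, with $\deg(M,d)\ne0$. Then $\bar S(M,d)$ is nonempty and bounded, so Lemma 2 applies to $d$.

(vi) ⇒ (i): Boundedness is part of (vi). Lemma 2 gives $\deg(M+tE,q)=\deg(M,d)\ne0$ for small $t>0$, so there are points $x(t)\in\bar S(M+tE,q)$. By (vi) they have an accumulation point as $t\to0$, and it lies in $\bar S(M,q)$.

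(i) ⇒ (ii): Applying Lemma 2 to both $q$ and $d$ gives $\deg(M,q)=\deg(M,d)\ne0$. Choose $\rho_0$ with $\|x\|<\rho_0$ on $\bar S(M,q)$. For some $\varepsilon_0>0$, no problem with $\varepsilon_0$-close data has a solution of norm $\rho_0$. By homotopy invariance, each of these problems has a solution of norm less than $\rho_0$.

Suppose that (ii) fails for every $\varepsilon\le\varepsilon_0$ and $\rho\ge\rho_0$. Then there are $(M^k,q^k)\to(M,q)$ and $x^k\in\bar S(M^k,q^k)$ with $R(M^k)\subset R(M)$ and $\|x^k\|\to\infty$. Put $t_k=\|x^k\|^{-2}$. Since

$$(M^k+t_kE,\ q^k-t_kx^k)\to(M,q),$$

the problem with these data has, for large $k$, a solution $y^k$ with $\|y^k\|<\rho_0$. Lemma 1(c) gives $x^k-y^k\in R(M^k)\subset R(M)$. By Lemma 1(a), an accumulation point of $(x^k-y^k)/\|x^k\|$ violates (A). □

We turn to the necessity of (A). A *nondegenerate vertex solution* is a solution $x$ with $x+Mx+q>0$ that is a vertex of the feasible region. A solution with $x+Mx+q>0$ is a vertex when its support $J$ is empty or $M_{JJ}$ is nonsingular. For any matrix, a problem with a nondegenerate vertex solution is stably solvable [17, Corollary 1].

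**Theorem 3** For an arbitrary $n\times n$ matrix $M$, statements (i) to (iii) below are equivalent. If $M$ is essential, they are also equivalent to (iv).

(i) $M$ satisfies (A).

(ii) There is $\varepsilon>0$ such that, for $\|D\|\le\varepsilon$ and all $q$, the set $\bar S(M+D,q)$ is bounded whenever LCP$(M+D,q)$ is stably solvable.

(iii) There is $\varepsilon>0$ such that, for $\|D\|\le\varepsilon$ and all $q$, the set $\bar S(M+D,q)$ is bounded whenever it contains a nondegenerate vertex solution.

(iv) There is $\varepsilon>0$ such that, for $\|D\|\le\varepsilon$ and all $q$, the set $\bar S(M+D,q)$ is nonempty and bounded if and only if LCP$(M+D,q)$ is stably solvable.

*Proof* (i) ⇒ (ii): All sufficiently small shifts of $M$ satisfy (A). Otherwise there would be $D^k\to0$ and unit vectors $v^k\in H(M+D^k)\cap\operatorname{cl}R(M+D^k)$. By Lemma 1(b), these would accumulate at a point of $H(M)\cap\operatorname{cl}R(M)$. Now apply (iii) ⇒ (vi) of Theorem 2 to $M+D$.

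(ii) ⇒ (iii): This follows from the corollary of [17] just quoted.

(iii) ⇒ (i): Suppose that $v\in H(M)\cap\operatorname{cl}R(M)$. Choose $z\in R(M)$ so near $v$ that

$$z_i>0\ \text{ if }v_i>0,\qquad (Mz)_i>0\ \text{ if }(Mv)_i>0. \tag{3}$$

Let $I,J,K$ be the sets of indices where $z$ is positive, negative and zero, respectively. Then $(Mz)_I<0$ and $(Mz)_J>0$. By (3), $v$ vanishes outside $I$ and $(Mv)_I=0$.

Obtain $M'$ from $M$ by adding $\delta>0$ to the diagonal entries indexed by $J$, and put $s=M'z$. Then $M'v=Mv$. For all sufficiently small $\delta$ we have $s_I<0$ and $s_J>0$, and $M'_{JJ}$ is nonsingular if $J\ne\emptyset$. Define

$$y=\max\{z,0\},\qquad x=y-z,$$

$$w_I=0,\qquad w_J=s_J,\qquad w_K=|s_K|+e,\qquad q=w-M'y.$$

For $\lambda\ge0$, the vector $y+\lambda v$ is nonnegative and supported in $I$. Also $M'(y+\lambda v)+q=w+\lambda Mv$ is nonnegative and vanishes on $I$. Hence $\bar S(M',q)$ is unbounded.

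On the other hand, $x\ge0$ has support $J$, and $M'x+q=w-s$ is zero on $J$ and positive elsewhere. So $x$ is a nondegenerate vertex solution of LCP$(M',q)$. Since $\delta$ can be arbitrarily small, (iii) fails.

(iv) ⇒ (ii): Immediate.

(i) ⇒ (iv), for essential $M$: Let $\deg(M,d)\ne0$. By Theorem 2 with $q=d$, the sets $\bar S(M+D,d)$ are uniformly bounded for small $D$. Homotopy invariance gives $\deg(M+D,d)=\deg(M,d)$. Thus all sufficiently small shifts are essential and satisfy (A), and Theorem 2 applies to them. □

The corresponding result for the Slater condition needs no shifts. For the related geometry of solution rays and complementary cones, see [3,6] and [4, Chapter 6].

**Theorem 4** For an arbitrary $n\times n$ matrix $M$, statements (i) and (ii) below are equivalent. If $M$ is essential, (i) to (iv) are equivalent.

(i) $M$ satisfies (B).

(ii) For each $q$, the Slater condition implies that $\bar S(M,q)$ is bounded.

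(iii) For each $q$, the Slater condition holds if and only if $\bar S(M,q)$ is nonempty and bounded.

(iv) For each $q$, statements (a) to (d) of Theorem 1 and (i) to (vi) of Theorem 2 are all equivalent.

*Proof* (i) ⇒ (ii): We show that the Slater condition implies the stronger statement (vi) of Theorem 2. Let $\hat x>0$ and $M\hat x+q>0$. Suppose that $D^k\to0$, $q^k\to q$, $x^k\in\bar S(M+D^k,q^k)$ and $\|x^k\|\to\infty$. For large $k$ we have $M\hat x+q^k>0$. Each index satisfies $x^k_i=0$ or $(Mx^k+q^k)_i\le0$. Hence $x^k-\hat x\in N(M)$, and Lemma 1(a) gives a contradiction to (B).

(ii) ⇒ (i): Suppose that $v\in H(M)\cap\operatorname{cl}N(M)$, and choose $z\in N(M)$ satisfying (3). Let $I=\{i\mid z_i\ge0\}$ and let $K$ be its complement. Then $(Mz)_I<0$, so (3) gives $v_K=0$ and $(Mv)_I=0$. Put

$$y_I=z_I+e,\quad y_K=0,\quad w_I=0,\quad w_K=|(Mz)_K|+e,\quad q=w-My.$$

Every $y+\lambda v$ with $\lambda\ge0$ solves LCP$(M,q)$. Yet $y-z>0$ and $M(y-z)+q=w-Mz>0$. Thus (ii) fails.

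(iv) ⇒ (iii) ⇒ (ii): Immediate.

(i) ⇒ (iv), for essential $M$: By Lemma 1(b), the six statements of Theorem 2 are equivalent. They include (b) and (d), and we have shown that (a) implies them. Clearly (d) implies (c). Finally, (c) applied to $\tilde q=q-\delta e$ gives $x\ge0$ with $Mx+q>0$. Then $x+te$ is a Slater point for small $t>0$. □

Statements (i) to (viii) of [17, Theorem 2] are equivalent to the Slater condition for every matrix. Its statement (xiii) follows from its (xiv) and implies its (iv). Hence, for essential $M$, its twelve statements (i)–(ix) and (xiii)–(xv) are equivalent for all $q$ exactly when (B) holds.

We next identify matrices to which these results apply. Recall that $M\in L$ if $M$ is semimonotone and, for each $v\in H(M)$, there are nonnegative diagonal matrices $\Lambda,\Omega$ with

$$\Omega v\ne0,\qquad(\Lambda M+M^T\Omega)v=0. \tag{4}$$

Copositive plus matrices satisfy (4) with $\Lambda=\Omega=E$.

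**Corollary 1** The following matrices are essential and satisfy (A):

(a) all members of $L$, which also satisfy (B);

(b) all $P_0$ matrices;

(c) all matrices $\begin{pmatrix}F&0\\ C&G\end{pmatrix}$ with $F\in P_0$, $G$ strictly copositive and $C$ arbitrary.

*Proof* All these matrices are semimonotone and hence essential. In (c), semimonotonicity comes from $F$ when the upper part of the test vector is nonzero, and from $G$ otherwise.

(a) If (B) fails, there are $v\in H(M)$ and $z\in N(M)$ satisfying (3). Then $(Mz)_i<0$ where $v_i>0$, and $z_i<0$ where $(Mv)_i>0$. By (4),

$$0>(\Omega v)^TMz=-z^T\Lambda Mv\ge0,$$

which is impossible.

(b) Here $R(M)=\{0\}$.

(c) The upper part of any $z\in R(M)$ lies in $R(F)=\{0\}$. The upper part of any $v\in H(M)$ is nonzero, since $H(G)=\emptyset$. □

For copositive plus matrices, one linear program decides whether the solution set is nonempty and bounded [17, Corollary 2]. In the larger class, failure still has a short certificate, but there is no polynomial test unless P = NP. The reduction below is in the spirit of those for solvability in [2,16].

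**Corollary 2** For rational data with $M$ known to be essential and to satisfy (A), deciding whether $\bar S(M,q)$ is nonempty and bounded is a coNP-complete promise problem. So is deciding stable solvability. Both remain coNP-hard for solvable problems with $M\in P_0$.

*Proof* By Theorem 2 the two questions have the same answer, and the answer is negative exactly when there is a critical partition. Given the partition, linear programming verifies (2) in polynomial time, with $v_I\ge e$ in place of $v_I>0$.

For hardness, consider the subset sum problem $a^Tx=b$, $x\in\{0,1\}^m$. Take variables $x,y,s\in R^m$ and $r,h\in R$, complementary respectively to

$$y,\qquad e-x,\qquad s-2x+e,\qquad r-a^Tx+b,\qquad e^T(x-s)+2r-a^Tx+b.$$

The matrix is block lower triangular, with diagonal blocks that are skew-symmetric, identity or zero. It is therefore in $P_0$. The first four complementarity relations say exactly that

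$$y=0,\quad 0\le x\le e,\quad s=\max\{2x-e,0\},\quad r=\max\{a^Tx-b,0\}.$$

The expression complementary to $h$ then equals

$$\sum_j\min\{x_j,1-x_j\}+|a^Tx-b|\ge0.$$

So solutions with $h=0$ always exist. The solution set is unbounded exactly when this expression can vanish, that is, when the subset sum problem is solvable. □

The next result extends the equivalence of (iii) and (iv) in [17, Corollary 3]. It is known for $P_0$ matrices and for matrices with property (4) [1,5].

**Corollary 3** Let $M$ satisfy (A). If $\bar S(M,q)$ is nonempty for all $q$, that is, $M\in Q$, then it is bounded for all $q$.

*Proof* By Lemma 1(a) it suffices to show that $H(M)=\emptyset$. Suppose that $v\in H(M)$. Put $q_i=-1$ if $v_i>0$ and $q_i=1$ otherwise. Take $x\in\bar S(M,q)$ and $z=\lambda v-x$ with $\lambda$ large. If $v_i>0$, then $z_i>0$ and $(Mz)_i\le-1$. If $v_i=0$ and $z_i\ne0$, then $z_i<0$ and $(Mz)_i=\lambda(Mv)_i+1>0$. So $z\in R(M)$, and $z/\lambda\to v$ contradicts (A). □

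Among symmetric copositive matrices, the original hypothesis turns out to be optimal.

**Corollary 4** For symmetric copositive $M$, each of (A) and (B) is equivalent to copositivity plus.

*Proof* By Corollary 1 and Lemma 1(b), we need only show that (A) fails when $M$ is not copositive plus. Call $y\ge0$ a *zero* if $y^TMy=0$. A zero minimizes the quadratic form on the nonnegative orthant, so $My\ge0$. Among zeros with $Mv\ne0$, choose $v$ with minimal support $I$. Then $v\in H(M)$. Let $J$ be the support of $Mv$, and consider the system

$$(Mz)_I<0,\qquad z_J\le0,\qquad z_i=0\ \ (i\notin I\cup J).$$

Suppose that it has no solution. Motzkin's theorem of the alternative gives a nonzero $y\ge0$, supported in $I$, with $(My)_I=0$ and $(My)_J\le0$. Let $t>0$ be the largest number with $v-ty\ge0$. Both $y$ and $v-ty$ are zeros, so $0\le tMy\le Mv$. Together with $(My)_J\le0$, this gives $My=0$. Then $v-ty$ contradicts the choice of $v$.

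Hence the system has a solution $z$. For large $\lambda$ we have $z+\lambda v\in R(M)$, so (A) fails. □

The following examples separate the classes and delimit the theorems.

**Example 1** The $P_0$ matrix $M=\begin{pmatrix}0&-1\\0&1\end{pmatrix}$ satisfies (B). Indeed, $H(M)$ consists of the positive multiples of $v=(1,0)$, and no $z\in N(M)$ has $z_1>0$. It is not in $L$, because $Mv=0$ and $M^Tv\ne0$ rule out (4).

In Corollary 1(c), the choice $F=\begin{pmatrix}0&1\\0&1\end{pmatrix}$, $G=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, $C=0$ gives a matrix outside $L$ for the same reason. It is also outside $P_0$, since $\det G<0$.

**Example 2** Under (A) alone, perturbing only $q$ does not suffice. Take the $P_0$ matrix and the vector

$$M=\begin{pmatrix}0&1&0&0\\-1&0&0&0\\-2&0&1&0\\-2&0&2&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\1\\1\end{pmatrix}.$$

Every $(\tfrac12,0,0,\lambda)$ with $\lambda\ge0$ is a solution. For $\tilde q$ near $q$, LCP$(M,\tilde q)$ is solved by $0$ if $\tilde q_1\ge0$, and by $(\tilde q_2,-\tilde q_1,2\tilde q_2-\tilde q_3,0)$ otherwise. Thus (a) and (c) of Theorem 1 hold while (b) fails. In particular, (A) does not imply (B).

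**Example 3** The shifts in Theorem 3 cannot be omitted. The matrix $M=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ violates (A), since $(1,0)\in H(M)$ and $(1,-\delta)\in R(M)$ for all $\delta>0$. The solution set is a single nondegenerate vertex if $q_1q_2>0$, is empty if $q_1q_2<0$, and is unbounded if $q_1q_2=0$. So for this one matrix, (b) and (d) of Theorem 1 are equivalent for all $q$.

**Example 4** Essentiality cannot be dropped from Theorems 2 to 4. For $n=1$ and $M=-1$, the set $H(M)$ is empty, so (A) and (B) hold. We have $\bar S(M,0)=\{0\}$, but there is no solution for $q<0$.

**Remark 1** For every copositive $M$, statement (e) of Theorem 1 is equivalent to

$$q^Tv>0\quad\text{for all }v\in H(M). \tag{5}$$

Sufficiency is known: under (5), all nearby problems with copositive matrices have nonempty, uniformly bounded solution sets [4, Theorem 7.5.1].

For necessity, let $v\in H(M)$ be a unit vector with $q^Tv\le0$. For $t>0$ put

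$$p=q-tv,\qquad W=-(p^Tv)E+vp^T-pv^T.$$

Then $W$ is positive definite and $Wv=-p$. So $M+tW$ is strictly copositive, hence copositive plus, and $v/t\in\bar S(M+tW,p)$. Letting $t\to0$ shows that (e) fails.

For the copositive $P_0$ matrix $F$ of Example 1 and $q=(0,-1)$, the only solution is $(0,1)$, but (5) fails at $v=(1,0)$. Statement (e) therefore cannot be added to Theorem 2. This is why the uniform bound in Theorem 2(ii) is stated for perturbations with $R(\tilde M)\subset R(M)$.
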